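\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\env}{env}

\title[Values versus gradients for a Tikhonov gradient algorithm]{The Exact Trade-off Between the Exponents of Values and Gradients for a Gradient Algorithm with Prescribed Steps and Tikhonov Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a convex function with a minimizer and a $1$-Lipschitz gradient on an infinite-dimensional Hilbert space. We consider the algorithm $x_{k+1}=d_kx_k-\beta_k\nabla f(x_k)$, where the infinite sequences $0\le d_k\le1$ and $\beta_k\ge0$ do not depend on $f$ and are otherwise arbitrary. Put $p=\log_2(1+\sqrt2)$. We prove that some choice of these sequences gives $f(x_k)-\min f=\mathcal O(k^{-\alpha})$ and $\|\nabla f(x_k)\|=\mathcal O(k^{-\gamma})$ for every such $f$ if and only if
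\[
\gamma\le1,\qquad \alpha\le\frac{2p}{p+1},\qquad \alpha+(p-1)\gamma\le p .
\]
Each of these pairs is attained together with strong convergence to the minimizer of minimum norm. In this class, therefore, Tikhonov regularization cannot replace inertia, and any exponent above $1$ for the values forces an exponent below $1$ for the gradients.
\end{abstract}

\maketitle

\section{Introduction}

Let $\cH$ be a real Hilbert space. We study the problem
\begin{equation*}\tag{$\mathcal P$}
\min\{f(x):x\in\cH\}
\end{equation*}
under the hypothesis
\begin{equation*}\label{Hf}\tag{$\mathbf H_f$}
f\text{ is convex and differentiable, }\nabla f\text{ is $1$-Lipschitz, and $f$ has a minimizer.}
\end{equation*}
The minimizer of minimum norm is denoted by $x^*$. One would like a single sequence $(x_k)$ along which the values decrease quickly, the gradients vanish quickly, and the iterates converge strongly to $x^*$.

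Strong convergence is classically obtained from a vanishing Tikhonov term, see \cite{AC,BCM}. Bagy, Chbani and Riahi \cite{BCR} obtained all three properties from the first-order system
\begin{equation}\label{ode}
\dot x(t)+\beta(t)\nabla f(x(t))+cx(t)=0
\end{equation}
and from its implicit discretization $x_{k+1}=\prox_{\beta_kf}(dx_k)$, where $0<d<1$. For $\beta_k=k^m$ their values and gradients are both $\mathcal O(k^{-m})$, with $m$ as large as desired. In their experiments \eqref{ode} outperforms several inertial systems. A proximal step with large $\beta_k$, however, may cost nearly as much as solving $(\mathcal P)$.

We determine what remains of these conclusions when an iteration costs one gradient. Explicit discretization of \eqref{ode}, with arbitrary time steps not exceeding $1/c$, leads to
\begin{equation}\label{alg}
x_{k+1}=d_kx_k-\beta_k\nabla f(x_k).
\end{equation}
A \emph{schedule} is an infinite sequence $(d_k,\beta_k)_{k\ge0}$, independent of $f$, such that
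\begin{equation*}\tag{$\mathbf H_\beta$}
0\le d_k\le1,\qquad \beta_k\ge0 .
\end{equation*}
No monotonicity, regularity or bound on the steps is assumed. The class contains gradient descent with long steps, Halpern's iteration anchored at the origin, weight decay, and all their combinations. Throughout, $\rho=1+\sqrt2$ and $p=\log_2\rho=1.2715\ldots$

\begin{theorem}\label{main}
Let $\cH$ be infinite-dimensional and $\alpha,\gamma>0$. The following are equivalent.
\begin{itemize}
\item[(a)] There is a schedule such that, for every $f$ satisfying \eqref{Hf}, algorithm \eqref{alg} started at $x_0=0$ satisfies
\begin{equation}\label{rates}
f(x_k)-\min f=\mathcal O(k^{-\alpha}),\qquad \|\nabla f(x_k)\|=\mathcal O(k^{-\gamma}),
\end{equation}
with constants that may depend on $f$.
\item[(b)] There is a schedule such that, for every $f$ satisfying \eqref{Hf} and every $x_0$, the rates \eqref{rates} hold and $x_k\to x^*$ strongly.
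\item[(c)] $\gamma\le1$, $\ \alpha\le 2p/(p+1)$, and $\ \alpha+(p-1)\gamma\le p$.
\end{itemize}
\end{theorem}

For comparison, Nesterov's method \cite{Nes} gives $(\alpha,\gamma)=(2,1)$. Its Tikhonov versions are studied in \cite{AL,AHN,She}. For fixed point problems, anchoring alone achieves the optimal rate \cite{Lie,PR}. Theorem \ref{main} shows that the situation in convex minimization is different.

The closest results concern the case $d_k\equiv1$. Altschuler and Parrilo \cite{AP} found the silver steps, which give the exponent $p$ for the values at special times. Answering a question of Kornowski and Shamir \cite{KS}, Zhang, Lee, Du and Chen \cite{ZLDC} obtained the exponent $2p/(p+1)$ at all times. Lower bounds were developed in \cite{TFZH,MC,YL}. Jeong and Hong \cite{JH} proved that both rates are optimal up to constants, even when negative steps are allowed. Limits on gradient rates valid at all times appear in \cite{TFZH,VG}, and the restriction $\gamma\le1$ is of that kind. To our knowledge, the line $\alpha+(p-1)\gamma=p$ is new even for $d_k\equiv1$, and the optimal exponent for the values was not known for general $(d_k)$.

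General $(d_k)$ creates a specific difficulty. The algorithm can forget its past and revisit old positions, so that an obstacle designed for one moment may be met too early or erased before it acts. We show that a forbidden pair of rates forces a time window with many long steps and almost no forgetting. We then construct a convex function which detects the beginning of that window and amplifies a small perturbation beyond every power of $k$. Exploiting the overshoot of long steps is also the principle of \cite{KS,MC,YL}, and the recursion producing $p$ is that of \cite{AP,GSW,ZJ}. We claim no novelty for these two ingredients, but we prove the versions that we need.

Section \ref{sec:upper} proves (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is immediate. Sections \ref{sec:window} to \ref{sec:lower} prove (a)$\Rightarrow$(c). Section \ref{sec:special} treats special cases. The Appendix contains facts on Moreau envelopes and a combinatorial lemma.

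\section{Convergence rates for regularized silver steps}\label{sec:upper}

Let $\varphi$ be convex with $1$-Lipschitz gradient. Write
\[
g_z=\nabla\varphi(z),\qquad \hat z=z-g_z,\qquad \hat\varphi_z=\varphi(z)-\tfrac12\|g_z\|^2 .
\]
The classical inequality $\varphi(z)\ge\varphi(w)+\ip{g_w}{z-w}+\frac12\|g_z-g_w\|^2$ becomes
\begin{equation}\label{coco}
\hat\varphi_z\ge\hat\varphi_w+\ip{g_w}{\hat z-\hat w}.
\end{equation}
The silver lists of steps are defined by $\pi_0=\emptyset$ and $\pi_{j+1}=(\pi_j,1+\rho^{j-1},\pi_j)$. The list $(1,\pi_j)$ has $2^j$ terms, with sum $\rho^j$. We begin with two lemmas. The first is a form of the concatenation inequality of \cite{GSW,ZJ}.

\begin{lemma}\label{silver}
Let $r=\rho^j$ and $c=r/\rho$. Suppose that gradient descent on $\varphi$ with steps $\pi_j$ leads from $x$ to $u$, and put $v=u-(1+c)g_u$. Then, for every $z$,
\begin{align}
\|u-\hat z\|^2+2(r-1)(\hat\varphi_u-\hat\varphi_z)+(r^2-1)\|g_u\|^2&\le\|x-\hat z\|^2,\label{P}\\
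\|v-\hat z\|^2+2\sqrt2\,r(\hat\varphi_u-\hat\varphi_z)+2rc\|g_u\|^2&\le\|x-\hat z\|^2.\label{Q}
\end{align}
\end{lemma}

\begin{proof}
We have
\[
\|v-\hat z\|^2=\|u-\hat z\|^2-2(1+c)\ip{g_u}{\hat u-\hat z}+(c^2-1)\|g_u\|^2 .
\]
Since $r+c=\sqrt2r$ and $r^2-c^2=2rc$, inequalities \eqref{coco} and \eqref{P} imply \eqref{Q}.

Inequality \eqref{P} is trivial for $j=0$. Assume it for $j$, and let a second copy of $\pi_j$ lead from $v$ to $w$. Put $\Delta=\hat\varphi_u-\hat\varphi_w$ and $E=\hat w-\hat u$. Apply \eqref{P} to this copy with $z=u$ and with $z=w$:
\begin{align*}
\|E\|^2+2\ip E{g_w}+r^2\|g_w\|^2&\le c^2\|g_u\|^2+2(r-1)\Delta,\\
r^2\|g_w\|^2&\le\|E+cg_u\|^2 .
\end{align*}
By \eqref{coco}, $\ip E{g_u}\le-\Delta\le\ip E{g_w}$. Adding the two inequalities gives
\[
r^2\|g_w\|^2\le c^2\|g_u\|^2+(r-c)\Delta .
\]
After multiplication by $2\rho$, this reads $(\rho^2-1)r^2\|g_w\|^2\le2rc\|g_u\|^2+2\sqrt2r\Delta$. Adding it to \eqref{Q} and to \eqref{P} for the second copy yields \eqref{P} for $j+1$.
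\end{proof}

\begin{lemma}\label{block}
Suppose also that $\varphi$ is $\mu$-strongly convex, $\mu\ge0$, and has a minimizer $y$. Let $j\ge1$, $A=\rho^j-1$, and let the steps $(1,\pi_j)$ lead from $z$ to $z^+$. Then
\begin{equation}\label{contract}
\|z^+-y\|^2\le\frac{\|z-y\|^2}{1+\mu A},\qquad \|g_{z^+}\|^2\le\frac{\|g_z\|^2}{1+\mu A},
\end{equation}
and all intermediate iterates lie within $4\rho^j\|g_z\|$ of $z$.
\end{lemma}

\begin{proof}
The first step leads to $\hat z$, and $\|\hat z-y\|\le\|z-y\|$. So \eqref{P}, tested at $y$, gives the first estimate. Tested at $z$, it gives, with $r=A+1$,
\begin{equation}\label{descent}
\|z^+-\hat z\|^2+2A\big(\varphi(z^+)-\varphi(z)\big)+Ar\|g_{z^+}\|^2+A\|g_z\|^2\le0 .
\end{equation}
With $h=z^+-z$, strong convexity then yields
\[
(1+\mu A)\|h\|^2+2r\ip{g_z}h+r\|g_z\|^2+Ar\|g_{z^+}\|^2\le0.
\]
Minimizing in $h$ proves the second estimate.

Next insert $\hat\varphi_u-\hat\varphi_z\ge\ip{g_z}{v-\hat z+cg_u}$ in \eqref{Q}, written for an index $l$ in place of $j$. Completing squares gives
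\[
\|v-\hat z+\sqrt2\rho^lg_z\|^2\le\|x-\hat z\|^2+3\rho^{2l}\|g_z\|^2 .
\]
Thus the list $(\pi_l,1+\rho^{l-1})$ increases the distance to $\hat z$ by at most $(\sqrt2+\sqrt3)\rho^l\|g_z\|$. By induction, each initial segment of $\pi_j$ is a concatenation of such lists with distinct $l<j$. Summing the geometric series proves the last assertion.
\end{proof}

Fix $\gamma\in[\frac p{p+1},1]$ and put $\alpha=p-(p-1)\gamma$, so that $\gamma\le\alpha\le2\gamma$. Our schedule consists of stages $n=3,4,\dots$, with
\[
\eps_n=2^{-\alpha n},\qquad j_n=1+\lfloor(1-\gamma)n\rfloor,\qquad M_n=\lceil128\cdot2^{\gamma n}\rceil .
\]
Stage $n$ runs through $M_n$ copies of $(1,\pi_{j_n})$. Each term $h$ of these lists gives one iteration of \eqref{alg}, with
\begin{equation}\label{schedule}
d_k=1-h\eps_n,\qquad \beta_k=h(1-\eps_n).
\end{equation}
Since $\alpha-\gamma=p(1-\gamma)$, we have
\begin{equation}\label{size}
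2^{-\gamma n}\le\eps_n\rho^{j_n}\le\rho\,2^{-\gamma n}<1 ,
\end{equation}
and in particular $0<d_k<1$.

\begin{theorem}\label{upper}
For the schedule \eqref{schedule}, every $f$ satisfying \eqref{Hf} and every $x_0$, the rates \eqref{rates} hold and $x_k\to x^*$ strongly.
\end{theorem}

\begin{proof}
Stage $n$ is gradient descent on $\varphi_n=(1-\eps_n)f+\frac{\eps_n}2\|\cdot\|^2$. This function is $\eps_n$-strongly convex and has a $1$-Lipschitz gradient. Its minimizer $y_n$ tends strongly to $x^*$, by Lemma \ref{moreau}(iii). Let $u_n$ be the first point of stage $n$. By \eqref{size},
\[
\big(1+\eps_n(\rho^{j_n}-1)\big)^{M_n}\ge1+\tfrac12M_n2^{-\gamma n}\ge64.
\]
Hence \eqref{contract} gives $\|u_{n+1}-y_n\|\le\frac18\|u_n-y_n\|$, and so $u_n\to x^*$. For $G_n=\|\nabla\varphi_n(u_n)\|$ it gives
\[
G_{n+1}\le\tfrac18G_n+\eps_n\|\nabla f(u_{n+1})-u_{n+1}\| .
\]
As $\eps_n\le4\eps_{n+1}$, we obtain $G_n=\mathcal O(\eps_n)$.

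Let $z$ be the first point of any copy of $(1,\pi_{j_n})$ in stage $n$. By \eqref{contract}, uniformly over these points, $z\to x^*$ and $\|\nabla\varphi_n(z)\|\le G_n$. Therefore $\|\nabla f(z)\|=\mathcal O(\eps_n)$, and $f(z)-\min f=\mathcal O(\eps_n)$ by convexity. For $x_k$ in that copy, Lemma \ref{block} and \eqref{size} give $\|x_k-z\|=\mathcal O(2^{-\gamma n})$. Consequently $x_k\to x^*$ and
\[
\|\nabla f(x_k)\|=\mathcal O(\eps_n+2^{-\gamma n}),\qquad f(x_k)-\min f=\mathcal O(\eps_n+2^{-2\gamma n}).
\]
Stage $n$ has $\mathcal O(2^n)$ iterations, so $k=\mathcal O(2^n)$, and \eqref{rates} follows.
\end{proof}

Every pair satisfying (c) is dominated by one of the pairs just treated. This proves (c)$\Rightarrow$(b).

\section{Necessary conditions on the choice of \texorpdfstring{$(d_k,\beta_k)$}{the schedule}}\label{sec:window}

From now on we fix a schedule satisfying (a), and take $x_0=0$.

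\begin{lemma}\label{u}
There is $C\ge1$ such that
\begin{equation}\label{U}
f(x_k)-\min f\le CR^2k^{-\alpha},\qquad \|\nabla f(x_k)\|\le CRk^{-\gamma}\qquad(k\ge1)
\end{equation}
for every $f$ on a finite-dimensional space which satisfies \eqref{Hf} and has a minimizer of norm at most $R$.
\end{lemma}

\begin{proof}
Suppose not. Using the scaling $f\mapsto s^2f(\cdot/s)$, choose $f_n$ with minimum $0$, attained at a point of norm at most $2^{-n}$, whose iterates satisfy
\[
\sup_k\big(k^\alpha f_n(x_k)+k^\gamma\|\nabla f_n(x_k)\|\big)\ge n .
\]
Place the $f_n$ on mutually orthogonal subspaces of $\cH$. Their sum satisfies \eqref{Hf}, and \eqref{alg} acts separately on the subspaces. This contradicts (a).
\end{proof}

Define $\Lambda_0=0$, $\Lambda_{k+1}=d_k\Lambda_k+\beta_k$, and $\Lambda_k^*=\max_{j\le k}\Lambda_j$. For $R\ge1$, let $f_R:\R\to\R$ have derivative $\max(-1,x-R)$. Its iterates satisfy
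\begin{equation}\label{huber}
\Lambda_{k+1}-x_{k+1}=d_k(\Lambda_k-x_k)+\beta_k(x_k-R+1)_+ ,
\end{equation}
so that $x_k\le\Lambda_k$.

\begin{lemma}\label{tests}
We have $\gamma\le1$, $\ \Lambda_k+1\ge k^\alpha/(4C)$ and $\Lambda_k=\mathcal O(k^4)$. If $\alpha>1$, then
\begin{equation}\label{forget}
\sum_{K\le k<2K}\frac{\beta_k}{\Lambda_{k+1}}=\mathcal O(\sqrt K).
\end{equation}
\end{lemma}

\begin{proof}
For $R=2\Lambda_k+2$ we have $|f_R'(x_k)|=1$ and $f_R(x_k)-\min f_R\ge R/2$. By \eqref{U},
\[
\Lambda_k+1\ge k^{\max(\alpha,\gamma)}/(4C).
\]
For $R=\Lambda^*_{k-1}+1$, relation \eqref{huber} gives $x_k=\Lambda_k$, whence $\Lambda_k\le(\Lambda_{k-1}^*+1)(1+Ck^{-\gamma})$. If $\gamma>1$, this implies $\Lambda_k=\mathcal O(k)$, a contradiction.

For $f(x)=\frac\lambda2(x-1)^2$, the iterate $x_k=P_k(\lambda)$ is a polynomial of degree at most $k$, and $|\lambda(P_k(\lambda)-1)|\le C$ on $[0,1]$. For $s>0$ put $u_k=-P_k(-s)$. Then
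\[
u_{k+1}=(d_k+s\beta_k)u_k+s\beta_k,\qquad u_k\ge s\Lambda_k .
\]
The extremal property of the Chebyshev polynomial $T_{k+1}$ \cite{Riv} gives
\[
su_k\le C\,T_{k+1}(1+2s)\le Ce^{2(k+1)\sqrt s}.
\]
The choice $s=k^{-2}$ yields $\Lambda_k=\mathcal O(k^4)$.

Let $\alpha>1$ and $s=1/K$, with $K$ large. For $k\ge K$ we have $s\Lambda_k\ge2$, and therefore
\[
\frac{u_{k+1}}{\Lambda_{k+1}}\ge\frac{u_k}{\Lambda_k}\Big(1+\frac{\beta_k}{\Lambda_{k+1}}\Big).
\]
The product of these factors over $K\le k<2K$ is thus at most $CKe^{6\sqrt K}$. Since $\beta_k\le\Lambda_{k+1}$, taking logarithms proves \eqref{forget}.
\end{proof}

Because $\|\nabla f\|^2\le2(f-\min f)$, we may replace $\gamma$ by $\max(\gamma,\alpha/2)$. Suppose, for a contradiction, that (c) fails. After this replacement we still have $\gamma\le1$, and
\begin{equation}\label{bad}
\alpha-\gamma>p(1-\gamma),\qquad\text{hence}\qquad \alpha>1,\quad\gamma>\tfrac12 .
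\end{equation}
We assume \eqref{bad} until the end of Section \ref{sec:lower}. Fix $\kappa>0$ and $q>p$ with
\begin{equation}\label{kq}
2\kappa<\gamma-\tfrac12,\qquad q(1-\gamma+\kappa)<\alpha-\gamma .
\end{equation}

\begin{proposition}\label{window}
For arbitrarily large $K$, there exist $K<k_0<k_1<k_2<k_3\le2K$ and $B^*\ge1$ such that
\begin{gather}
\Lambda_{k_0}=\Lambda^*_{k_0},\qquad \sum_{k_0\le k<k_3}\beta_k\le K^{-\kappa}\Lambda_{k_0},\qquad \prod_{k_0\le k<k_3}d_k\ge1-K^{-\kappa},\label{W1}\\
\Lambda_{k_1}\ge\Lambda_{k_0}+10,\qquad \beta_{k_1}\ge K^{-2},\qquad \sum_{k_1<k<k_2}\beta_k\ge4\sum_{k_0\le k\le k_1}\beta_k,\label{W2}\\
k_3-k_2\le(B^*)^{1/q},\qquad \sum_{k_2\le k<k_3}\min(1,\beta_k/B^*)\ge K^\kappa .\label{W3}
\end{gather}
\end{proposition}

\begin{proof}
Since $\alpha>1$, there are arbitrarily large $K$ with $\Lambda^*_{2K}\ge2\Lambda_K^*$. Put $\Lambda=\Lambda^*_K$ and $B^*=(3C+5)\Lambda K^{-\gamma}$. For large $K$, we have $\Lambda\ge K$ and $B^*\ge\frac12K^{\alpha-\gamma}$. Call $j$ \emph{active} if $\beta_j\ge K^{-2}$.

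\emph{Claim.} If $K<k\le2K$, $\Lambda^*_{k-1}\le2\Lambda$ and $\Lambda_k\ge\Lambda$, then some active $j<k$ satisfies $\Lambda_j\ge\Lambda_k-B^*$.

Indeed, let $R-1$ be the maximum of $0$ and of the $\Lambda_j$ with $j<k$ active. Active indices contribute nothing to the last term of \eqref{huber}, so $\Lambda_k-x_k\le4\Lambda/K$. By \eqref{U}, $x_k\le R+3C\Lambda K^{-\gamma}$. Thus $\Lambda_k\le R-1+B^*$. As $\Lambda_k>B^*$, the claim follows.

For $1\le i\le\Lambda/(3B^*)-1$, let $\tau_i$ be the first time at which $\Lambda_k\ge\Lambda+3iB^*$. By the claim, from time $K$ to the last $\tau_i$ we have
\[
\Lambda^*_{k+1}-\Lambda^*_k\le\min(\beta_k,B^*),\qquad \Lambda^*_{k+1}\le2\Lambda .
\]
Hence each interval $[\tau_i,\tau_{i+1})$ satisfies $\sum\min(1,\beta_k/B^*)\ge2$. By the claim again, it contains an active $j$ with $\Lambda_j\ge\Lambda_{\tau_i}+B^*$.

Form disjoint groups of $2\lceil K^\kappa\rceil$ consecutive intervals. The number of groups is of order $K^{\gamma-\kappa}$. Their total length is at most $K$, and the sum of all their steps is $\mathcal O(\Lambda\sqrt K)$ by \eqref{forget}. So one group has both length $\mathcal O(K^{1-\gamma+\kappa})$ and step sum $\mathcal O(\Lambda K^{1/2-\gamma+\kappa})$. Let $k_2$ separate its two halves, and let $k_3$ be its right endpoint. By \eqref{kq}, condition \eqref{W3} holds.

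In the first half put $S_i=\sum_{\tau_i\le k<k_2}\beta_k$. These $\lceil K^\kappa\rceil$ numbers lie between $1$ and $\mathcal O(K^4)$, so $S_{i+1}\ge\frac45S_i$ for some $i$. Take $k_0=\tau_i$, and let $k_1$ be the active index found above in $[\tau_i,\tau_{i+1})$. This gives \eqref{W2} and the first two parts of \eqref{W1}. The third follows from
\[
\Lambda_{k_0}\le\Lambda_{k_3}\le\Lambda_{k_0}\prod_{k_0\le k<k_3}d_k+\sum_{k_0\le k<k_3}\beta_k .\qedhere
\]
\end{proof}

\section{Amplification by nonsmooth convex functions}\label{sec:amp}

We write $\env F$ for the Moreau envelope of $F$, see the Appendix. Consider a finite schedule $(d_k,\beta_k)_{0\le k<N}$ and a polyhedral convex function $F:\R^n\to[0,\infty)$. Let $w_k$ be the iterates of \eqref{alg} for $\env F$, starting at $0$. We call $F$ an \emph{amplifier of gain $D>0$} if:
\begin{itemize}
\item $F(0)\le1$, and $F$ vanishes at a point of norm at most $1$ whose last coordinate is $0$;
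\item the last coordinate of $\prox_F(w_k)$ is at most $D/2$ for $k<N$;
\item the last coordinate of $w_N$ is at least $3D/4$.
\end{itemize}

In the next lemma, the gradient is turned towards a new coordinate just before each marked step, with almost no loss of norm.

\begin{lemma}\label{amp}
For $\theta,t\in(0,1)$ there is $c_*>0$ with the following property. Write $\beta_k=Bh_k$ with $B>0$, and suppose that $\prod_{k<N}d_k\ge1-\zeta$. Let $-1=n_{-1}<n_0<\dots<n_m=N-1$, $H\ge1$ and $0<\delta\le c_*$. Assume that, for $0\le i\le m$,
\[
b_i:=\min(1,h_{n_i})\ge t,\qquad \sum_{n_{i-1}<k<n_i}h_k\le s_i,\qquad t\le s_i\le H,
\]
and that
\[
\sum_{k:\,h_k<\delta}h_k\le c_*,\qquad H(\zeta+1/B)\le c_*\delta .
\]
Then there is an amplifier of gain at least $\prod_{i=0}^m(\theta b_i/s_i)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a polygonal spiral.} Choose $0<\eps<1/10$ with $(1-3\eps)(1-\eps)\ge\theta$. For an integer $J$, put $\phi=\pi/(2J+2)$ and
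\[
v_u=(\cos\phi)^{2u}\,(\cos u\phi,-\sin u\phi)\in\R^2,\qquad 0\le u\le J .
\]
Fix $J$ so large that $v_J=(\xi,-\omega)$ satisfies $\xi\le\eps t$ and $\omega\ge1-\eps$. Each $v_u$ has norm at most $1$, first coordinate at least $\xi>0$, and second coordinate at most $0$. For $1\le j\le J$ and $0\le u\le j$, the number $\ip{v_{j-1}-v_j}{v_u}$ has the sign of $\cos((j-1-u)\phi)-\cos^2\phi\,\cos((j-u)\phi)$, which is positive. So there is $0<c_0\le\xi^2$ such that
\begin{equation}\label{spiral}
\ip{v_{j-1}-v_j}{v_u}\ge c_0\quad(u\le j),\qquad \ip{v_u}{v_{u'}}\ge c_0\quad(\text{all }u,u').
\end{equation}
Set $\lambda=c_0/10$, so that $\lambda\le\xi\eps t/10$, and $c_*=\min(\lambda^J,c_0t/128)$.

\emph{Step 2: an ideal trajectory.} Let $e_0,\dots,e_{m+1}$ be the canonical basis of $\R^{m+2}$. We define vectors $g_k$ and points $z_0=e_0$, $z_{k+1}=z_k-h_kg_k$. Phase $i$ consists of the indices $n_{i-1}<k\le n_i$. It changes only coordinates $i$ and $i+1$, which we call $(X,Y)$. These start at $(D_i,0)$, where $D_0=1$. Put
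\[
G_i=(1-3\eps)D_i/s_i,\qquad \eta=b_i/h_{n_i}\in(0,1].
\]
For $k$ in the phase, let $r_k$ be the sum of the $h_l\ge\delta$ with $k\le l<n_i$, and let
\[
u(k)=\#\{1\le j\le J:r_k\le\lambda^j\}.
\]
In the coordinates $(X,Y)$, define $g_k=G_iv_{u(k)}$ if $u(k)<J$, and $g_k=\eta G_iv_J$ otherwise.

The index $u(k)$ is nondecreasing, changes only across steps $h_k\ge\delta$, and ends at $J$. For $j\ge1$, the steps $k<n_i$ with $u(k)\ge j$ have sum at most $\lambda^j+c_*\le2\lambda^j$. Hence $0\le Y\le2\lambda G_i$ at all indices of the phase. The marked step $n_i$ adds $G_ib_i\omega$ to $Y$. The total decrease of $X$ is at most $G_i(s_i+\xi)\le(1-2\eps)D_i$. Thus $X\ge2\eps D_i$ from the start of the phase onwards, and
\begin{equation}\label{D}
D_{i+1}\ge\frac{\theta b_i}{s_i}D_i,\qquad \frac t2G_i\le D_{i+1}\le2G_i,\qquad tG_i\le D_i\le2HG_i,\qquad 2\lambda G_i\le\eps D_{i+1}.
\end{equation}

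\emph{Step 3: a convex function for each phase.} Fix $i$. Write $G=G_i$ and $\sigma=c_0\delta G/4$, and let $P_k$ be the $(X,Y)$-part of $z_k$. Let $u_0$ be the initial value of $u(k)$.

For $u_0<j\le J$, let $l$ be the last index of the phase with $u(l)<j$, and consider $\chi_k=\ip{v_j-v_{j-1}}{P_k}$ within the phase. By \eqref{spiral}, $\chi_k\le\chi_l$ for $k\le l$, and $\chi_k\ge\chi_l+c_0\delta G$ if $k>l$ and $u(k)=j$. Suppose $u(k)>j$. The steps from $l$ onwards with $u\le j$ then have sum at least $\lambda^j-\lambda^{j+1}$, and the later steps before $k$ have sum at most $2\lambda^{j+1}$. Therefore
\[
\chi_k-\chi_l\ge G\lambda^j\big(c_0(1-\lambda)-4\lambda\big)\ge2\sigma .
\]
We can consequently choose affine functions $\ell_u$ with gradients $v_u$, for $u_0\le u\le J$, such that in the phase
\[
(\ell_j-\ell_{j-1})(P_k)\le-\sigma\ \text{ if }u(k)<j,\qquad (\ell_j-\ell_{j-1})(P_k)\ge\sigma\ \text{ if }u(k)\ge j .
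\]
Add a common constant so that $\ell_J(P_{n_i})=\sigma/2$, and let $\psi=\max_u\ell_u$.

At $P_k$, the maximum is attained by $\ell_{u(k)}$ with margin $\sigma$. By \eqref{spiral}, $\psi(P_k)$ is nonincreasing in the phase, hence at least $\sigma/2$. It drops by at least $4\sigma$ when $u$ becomes $J$. So there is $\nu>0$ with $\psi(P_k)\ge\nu+\sigma$ when $u(k)<J$ and $\psi(P_k)\le\nu-\sigma$ when $u(k)=J$. (If $u_0=J$, take $\nu$ large.) Define
\[
\Phi_i=G\big(\eta\,\psi_++(1-\eta)(\psi-\nu)_+\big).
\]
Then $\nabla\Phi_i(P_k)=g_k$ throughout the phase.

Outside the phase we have $\psi\le-\sigma/2$. Indeed, before the phase, and also at the origin, $X\le\eps D_i$ and $Y=0$. Comparison with $P_{n_i}$ gives
\[
\ell_u\le\sigma/2-\xi\eps D_i+2\lambda G\le-\sigma/2 .
\]
After the phase, $X$ is at most its value at $P_{n_i}$, and $Y$ exceeds its value there by at least $\eps D_{i+1}$. So $\ell_u\le\ell_u(P_{n_i})\le-\sigma/2$ for $u<J$, and $\ell_J\le\sigma/2-\omega\eps tG/2\le-\sigma/2$.

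In summary, $\Phi_i(0)=0$, and $\Phi_i$ is affine on the square of half-side $\sigma/8$ around every $P_k$. Its gradient there is $g_k$ in the phase and $0$ outside it.

\emph{Step 4: the actual trajectory.} Let $F(w)=B^{-1}\sum_i\Phi_i(e_0+w)$. Then $F(-e_0)=0$ and $F(0)\le G_0/B\le1$. Suppose that $\nabla\env F(w_l)=g_l/B$ for all $l<k$. Coordinate $j$ of the ideal trajectory has total variation at most $2D_j$, and $|g_k^{(j)}|\le2D_j/t$. Hence
\[
\big|(e_0+w_k-g_k/B-z_k)^{(j)}\big|\le\frac{2D_j}t\Big(\zeta+\frac1B\Big).
\]
For $j=i,i+1$, this is at most $c_0\delta G_i/32$, by \eqref{D}. Step 3 now gives $g_k/B\in\partial F(w_k-g_k/B)$, that is, $\nabla\env F(w_k)=g_k/B$. By induction this holds for all $k<N$.

The same estimate bounds the last coordinate of $\prox_F(w_k)$ by $D_{m+1}/2$ for $k<N$. The last coordinate of $w_N$ is at least $(1-\zeta)D_{m+1}$. So $F$ is an amplifier of gain $D_{m+1}$, and \eqref{D} completes the proof.
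\end{proof}

\begin{proposition}\label{gain}
For $K$ large enough in Proposition \ref{window}, there are $k_2\le a<a+N<k_3$ such that $\beta_a\ge20$ and $(d_k,\beta_k)_{a<k\le a+N}$ has an amplifier of gain $D\ge2^{\ln^2K}$.
\end{proposition}

\begin{proof}
All indices below belong to $[k_2,k_3)$. Let $B$ maximize $B^{1/q}\sum_k\min(1,\beta_k/B)$ over $[1,B^*]$. Put $h_k=\beta_k/B$ and $E=\sum_k\min(1,h_k)$. Comparison with $B^*$ and \eqref{W3} give $E\ge K^\kappa$ and $B\ge K^\kappa$. By maximality, for $1/B\le s\le1$,
\begin{equation}\label{scale}
\sum_k\min(1,h_k/s)\le s^{-1/q}E,\qquad \sum_{h_k<s}h_k\le s^{1-1/q}E .
\end{equation}
Define $t_0$ by $t_0^{1-1/q}=1/2$, and call a step \emph{long} if $h_k\ge t_0$. By \eqref{scale}, there are at least $E/2$ long steps.

Fix $r\in(p,q)$ and $\theta=4^{p-r}$. Fix $t\in(0,t_0)$, independent of $K$, with
\[
\theta\,t_0\,12^{-r}\,t^{r/q-1}\ge2 .
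\]
Let $M=\lceil\ln^2K\rceil$ and $\delta=K^{-\kappa/2}$. A \emph{piece} consists of the indices after one long step, up to and including the next. There are at least $E/(4M)$ disjoint runs of $M$ consecutive pieces. By \eqref{scale}, one of these runs satisfies both
\begin{equation}\label{run}
\sum\min(1,h_k/t)\le H:=12Mt^{-1/q},\qquad \sum_{h_k<\delta}h_k\le12M\delta^{1-1/q}.
\end{equation}
Write this run as $a<k\le a+N$. Then $\beta_a\ge t_0B\ge20$.

Consider one of its pieces, and put $\nu=\sum\min(1,h_k/t)$ over that piece. Let $b_1,\dots,b_n$ be its steps lying in $[t,t_0)$. They separate the smaller steps into $n+1$ gaps. Let $a_j$ be $t$ plus the sum of the steps in gap $j$. Since $a_j\ge t$ and $\sum a_j=t\nu$, we have $(\sum a_j^{1/r})^r\le t\nu^r$.

Mark the final long step and the subset given by Lemma \ref{comb}. Use the sums $s_j$ of that lemma as the bounds required in Lemma \ref{amp}; they lie in $[t,H]$. The piece contributes a factor at least $\theta t_0/(t\nu^r)$ to the product in Lemma \ref{amp}. By \eqref{run} and the arithmetic-geometric mean inequality, the product over the $M$ pieces is at least $2^M$.

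Finally, with $\zeta=K^{-\kappa}$, the three quantities $\delta$, $M\delta^{1-1/q}$ and $H(\zeta+1/B)/\delta$ tend to zero. So Lemma \ref{amp} applies for large $K$.
\end{proof}

\section{Optimality of the convergence rates}\label{sec:lower}

It remains to keep the amplifier inactive up to time $a$, and active afterwards. We use three auxiliary coordinates. The first, $X$, follows $\Lambda_k$. The second, $Y$, records that a new maximum has been reached. The third, $Z$, then starts to grow, and the ratio $Z/X$ serves as a clock which multiplication by $d_k$ does not disturb.

\begin{proof}[Proof of (a)$\Rightarrow$(c) in Theorem \ref{main}]
Take the indices and the amplifier of Proposition \ref{gain}. Below, $K$ is large and $o(1)$ refers to $K\to\infty$. We have $\Lambda_k\le K^5$ for $k\le2K$. Put $\eps=K^{-10}$, and replace the amplifier $F$ by $\eps^8F(\cdot/\eps^4)$. This multiplies its iterates and proximal points by $\eps^4$, and now $F(0)\le\eps^8$. Define
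\begin{align*}
\Psi_0(X,Y,Z,w)&=-X+\eps\,(X-\Lambda_{k_0}-5-Y)_++\eps^2\,(Y-\eps K^{-3}-Z)_+,\\
\Psi&=\Psi_0+\big(\eps^3(Z-\vartheta X)+F(w)\big)_+ ,
\end{align*}
where $0<\vartheta\le\eps^2/4$ will be chosen below.

Run \eqref{alg} from $0$ on either $\env\Psi_0$ or $\env\Psi$. Denote the coordinates of the proximal points by hats. By Lemma \ref{moreau}(i), the first three coordinates of the negative gradient are
\begin{equation}\label{force}
\big(1-\eps\lambda_1+\eps^3\vartheta\lambda_3,\quad \eps\lambda_1-\eps^2\lambda_2,\quad \eps^2\lambda_2-\eps^3\lambda_3\big).
\end{equation}
Here $\lambda_i\in[0,1]$ equals $0$ when the argument of the $i$th positive part is negative at the proximal point, and $1$ when it is positive. For $\Psi_0$, we have $\lambda_3=0$. In both runs, for $k\le2K$,
\[
X_k=\Lambda_k+o(1),\qquad \hat X_k=\Lambda_k+1+o(1),\qquad \hat Y_k=o(1),\qquad |\hat Z_k|\le2\eps^2K^5 .
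\]
By \eqref{W2}, $\lambda_1=1$ at time $k_1$. Together with \eqref{W1}, this gives $\hat Y_k\ge\frac12\eps K^{-2}$ for $k_1<k\le k_3$, so $\lambda_2=1$ at these times. Put $V_k=Z_k-\vartheta X_k$ and $\hat V_k=\hat Z_k-\vartheta\hat X_k$. Then $|\hat V_k-V_k|\le2\eps^2$, and
\begin{equation}\label{clock}
V_{k+1}\ge d_kV_k+\tfrac12\eps^2\beta_k\qquad(k_1<k<k_3).
\end{equation}

\emph{Up to time $a$.} Consider first the run on $\env\Psi_0$. Since $\Lambda_{k_0}=\Lambda_{k_0}^*$, induction shows that $\lambda_1=\lambda_2=0$ and $Y_k=Z_k=0$ for $k\le k_0$. Put $\mu=\sum_{k_0\le k\le k_1}\beta_k$, which is at least $10$. By \eqref{W1}, \eqref{W2} and \eqref{force},
\[
X_k=(1+o(1))\Lambda_{k_0}\quad(k_0\le k\le k_3),\qquad (4-o(1))\eps^2\mu\le Z_a\le\eps^2K^{-\kappa}\Lambda_{k_0}.
\]
Choose $\vartheta=(Z_a+3\eps^2)/X_a$. Then $\eps^2K^{-5}\le\vartheta\le\eps^2/4$ and $V_a=-3\eps^2$. We distinguish three ranges.
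\begin{itemize}
\item For $k_1<k\le a$, backward induction in \eqref{clock} gives $V_k\le-3\eps^2$.
\item For $k_0\le k\le k_1$, we have $Z_k\le\eps^2\mu$ and $\vartheta X_k\ge3\eps^2\mu$. Again $V_k\le-3\eps^2$.
\item For $k<k_0$, we have $\hat V_k=-\vartheta\hat X_k\le-\vartheta/2$.
\end{itemize}
Thus $\hat V_k\le-\eps^3$ for all $k\le a$. Since $F(0)\le\eps^8$, the function $\Psi-\Psi_0$ vanishes at all these proximal points. By Lemma \ref{moreau}(ii), the two runs coincide up to time $a+1$. In particular, $w_{a+1}=0$.

\emph{After time $a$.} Consider the run on $\env\Psi$. From $\beta_a\ge20$, \eqref{clock} and \eqref{W1}, we get $V_k\ge6\eps^2$ for $a<k\le k_3$. The argument of the last positive part is therefore positive at the proximal point. So the $w$-component of the gradient is $\nabla\env F(w_k)$, and $w$ follows the trajectory of the amplifier. At time $n=a+N+1$ its last coordinate is at least $\frac34\eps^4D$. At all earlier proximal points, that coordinate is at most $\frac12\eps^4D$.

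\emph{Conclusion.} Let $\mathcal Q$ be the set on which $|X|,|Y|,|Z|\le K^6$ and the last coordinate of $w$ is at most $\frac12\eps^4D$. With $\iota_{\mathcal Q}$ its indicator function, let
\[
f=\env(\Psi+\iota_{\mathcal Q}).
\]
By Lemma \ref{moreau}(ii), the iterates up to time $n$ are unchanged. For fixed $(X,Y,Z)$, the function $\Psi$ is minimized at the zero of $F$ provided by the definition of an amplifier. Hence $f$ satisfies \eqref{Hf} and has a minimizer of norm at most $2K^6$. Now \eqref{U} gives
\[
4CK^{12}\ge f(x_n)-\min f\ge\tfrac12\operatorname{dist}(x_n,\mathcal Q)^2\ge\tfrac1{32}K^{-80}\,4^{\ln^2K}.
\]
This is false for large $K$. So \eqref{bad} is impossible, and (c) holds.
\end{proof}

\section{Application to special cases}\label{sec:special}

\subsection{Case $\alpha=\gamma$}
The proximal algorithm of \cite{BCR} gives the same exponent to values and gradients. For \eqref{alg}, the largest common exponent is $1$. Theorem \ref{upper} attains it, with strong convergence and bounded steps.

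\subsection{Case of the fastest values}
No schedule gives $f(x_k)-\min f=\mathcal O(k^{-\alpha})$ for every $f$ when $\alpha>2p/(p+1)=1.1195\ldots$ No hypothesis on the gradients is needed here, since $\gamma=\alpha/2$ holds automatically. At this optimal $\alpha$, the best exponent for the gradients is exactly $p/(p+1)=0.5597\ldots$

\subsection{Case $d_k\equiv1$}
Selecting the minimizer of minimum norm costs nothing in the exponents, and regularization gains nothing in them.

\begin{corollary}
Conditions {\rm(a)} and {\rm(c)} of Theorem \ref{main} remain equivalent if $d_k\equiv1$ is required in {\rm(a)}.
\end{corollary}

\begin{proof}
Only sufficiency remains. Use the stages of Section \ref{sec:upper}, with $d_k=1$ and $\beta_k=h$. At the ends of the lists $(1,\pi_{j_n})$, the values, the gradient norms and the distances to $x^*$ are nonincreasing, by \eqref{contract} and \eqref{descent}. Sum \eqref{P}, tested at $x^*$, over stage $n$. Since $M_n\rho^{j_n}\ge1/\eps_n$, the value gap at the end of this stage is $\mathcal O(\eps_n)$. Summing \eqref{descent} over stage $n+1$ shows that the gradient at its end is $\mathcal O(\eps_n)$. Intermediate iterates are estimated as in Theorem \ref{upper}.
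\end{proof}

Our lower bound does not cover negative steps, factors $d_k\notin[0,1]$, or coefficients that depend on $f$ or on a prescribed final time.

\section{Appendix}

For a proper lower semicontinuous convex function $F$, put
\[
\env F(x)=\min_y\big\{F(y)+\tfrac12\|x-y\|^2\big\},
\]
and let $\prox_F(x)$ be the point where the minimum is attained. Parts (i) and (iii) below are standard \cite{BC}, and (ii) is immediate from the definition.

\begin{lemma}\label{moreau}
\begin{itemize}
\item[(i)] The function $\env F$ is convex and has the same infimum and minimizers as $F$. Its gradient is $x-\prox_F(x)$, which is $1$-Lipschitz. Moreover, $g=\nabla\env F(x)$ if and only if $g\in\partial F(x-g)$.
\item[(ii)] If $G\ge0$ is lower semicontinuous and convex, and $G(\prox_F(x))=0$, then $\prox_{F+G}(x)=\prox_F(x)$.
\item[(iii)] Under \eqref{Hf}, the minimizer of $f+\frac\eps2\|\cdot\|^2$ converges strongly to $x^*$ as $\eps\downarrow0$.
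\end{itemize}
\end{lemma}

The last lemma is the source of the exponent $p$ in the lower bound. Consider a list $(a_0,b_1,a_1,\dots,b_n,a_n)$ with $a_j>0$ and $b_i\ge0$. Deleting the $b_i$ with $i\in A\subset\{1,\dots,n\}$ cuts it into $|A|+1$ parts. Let $s_0,\dots,s_{|A|}$ be their sums.

\begin{lemma}\label{comb}
Let $r>p$, $\theta=4^{p-r}$, and $U_A=\prod_js_j\big/\prod_{i\in A}(\theta b_i)\in(0,\infty]$. Then
\[
\min_AU_A\le\overline U:=\Big(\sum_{j=0}^na_j^{1/r}\Big)^r .
\]
\end{lemma}

\begin{proof}
We first show that $(1+u^p)(1+(1-u)^p)\le2$ on $[0,1]$. Equality holds at $0$ and at $1/2$. The logarithmic derivative has the sign of $\phi(1-u)-\phi(u)$, where $\phi(u)=u+u^{1-p}$. On $(0,1/2]$ this difference is concave, starts from $-\infty$, and vanishes at $1/2$. So the product has no interior maximum exceeding its endpoint values, and symmetry gives the inequality. It follows that $x=u^r$ and $y=(1-u)^r$ satisfy
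\begin{equation}\label{two}
1-x-y\ge1-u^p-(1-u)^p\ge u^p(1-u)^p\ge xy/\theta .
\end{equation}

We argue by induction on $n$, the case $n=0$ being trivial. Fix the $a_j$, and consider the continuous positive function $U(b)=\min_AU_A$. Cutting at $i$ and using the induction hypothesis gives $U(b)\le\overline U^2/(\theta b_i)$. So $U$ attains its maximum on $[0,\infty)^n$. Let $b$ be any maximum point, and call $A$ \emph{optimal} if $U_A=U(b)$.

Adding to $A$ an index $i$ with $b_i>0$ multiplies $U_A$ by
\[
\frac{LR}{\theta b_i(L+b_i+R)},
\]
where $L$ and $R$ are the sums of the two new parts. This factor is strictly increasing in $L$ and in $R$, and enlarging $A$ can only decrease $L$ and $R$. Consequently, for sets of indices with $b_i>0$,
\[
U_{A\cup A'}\,U_{A\cap A'}\le U_A\,U_{A'},
\]
and the inequality is strict when $A$ and $A'$ are disjoint and nonempty. Thus the intersection of two optimal sets is optimal, and two nonempty optimal sets always meet.

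If some $i$ belonged to all optimal sets, slightly decreasing $b_i$ would increase $U$. Hence $\emptyset$ is optimal at every maximum point. If it were the only optimal set, slightly increasing $b_1$ would increase $U$. So the nonempty optimal sets have a nonempty optimal intersection $A_1$.

Suppose that $A_1$ contains distinct $i,j$, with $b_i\ge b_j$. Replace $(b_i,b_j)$ by $(e^sb_i,e^{-s}b_j)$, with $s>0$ small. This increases $U_\emptyset$ and leaves $U_A$ unchanged for every other optimal set. We obtain a maximum point at which $\emptyset$ is not optimal, a contradiction. Therefore $A_1=\{i\}$.

Let $L$ and $R$ be the sums on the two sides of $b_i$. Since $\emptyset$ and $\{i\}$ are optimal, $U=L+b_i+R=LR/(\theta b_i)$, and so
\[
\frac LU+\frac RU+\frac{LR}{\theta U^2}=1 .
\]
The left side decreases with $U$, so \eqref{two} gives $U^{1/r}\le L^{1/r}+R^{1/r}$. Finally, optimality of $\{i\}$ means that $L$ and $R$ are the minima for the two shorter lists. The induction hypothesis completes the proof.
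\end{proof}

\end{document}
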